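\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Optimal information inequalities for quantum common ancestors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Strong correlations between observed variables are evidence of a common
ancestor. Chaves et al.\ made this quantitative: if each classical hidden
variable influences at most $m$ of $n$ observed ones, then
$\sum_{i\neq j}I(V_i:V_j)\leq(m-1)H(V_j)$. Here we determine the optimal
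constant in this inequality for quantum Bayesian networks, for all $n$ and
$m$, allowing hidden nodes to have hidden parents. The constant remains
$m-1$ if each node sends quantum systems to at most one hidden ancestor of
$V_j$, or if $m=2$. With two such edges and $m\geq3$, it jumps to the
trivial value $n-1$. We also prove sharp replacements that are valid in
every quantum network. In particular, the original inequality holds without
any restriction on the quantum edges when $V_j$ is an unbiased bit.
\end{abstract}

\section{Introduction}

A basic task of causal inference is to find out how many observed variables
must share a cause. A causal hypothesis is described by a directed acyclic
graph (DAG), some of whose nodes are hidden, and one looks for inequalities
that the hypothesis imposes on the observed distribution. The main theorem of
Chaves, Luft, Maciel, Gross, Janzing and Sch\"olkopf \cite{Chaves2014} is
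such an inequality. If $n$ observed variables are generated from independent
classical ancestors, each influencing at most $m$ of them, then
\begin{equation}\label{eq:mono}
  \sum_{i\neq j}I(V_i:V_j)\leq(m-1)H(V_j).
\end{equation}
This \emph{monogamy relation} generalizes Fritz's inequality for the triangle
\cite{Fritz2012}. It is closely related to the inequalities of Steudel and Ay
\cite{Steudel2015}, which apply to all classical DAGs.

The hidden causes may also be quantum systems. For $m=2$, the relation is
known to survive in quantum and even in general non-signalling theories. This
was shown by Henson, Lal and Pusey for $n=3$ \cite{Henson2014}, and by
Chaves, Majenz and Gross for all $n$ \cite{Chaves2015}. Renou et al.\
\cite{Renou2019} proved Finner's inequality, a related constraint on
probabilities, for bipartite quantum sources. A multipartite version, which
we do not use, is stated in \cite{Luo2021}. Tests based on covariances have
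been developed in \cite{Kela2020,Aberg2020}.

These quantum results concern networks in which sources feed directly into
measurements. Classically, that is no restriction, because an intermediate
hidden node can be removed by copying its inputs to its children. Quantum
systems cannot be copied, and intermediate nodes do change the set of
attainable distributions \cite{Wolfe2021,Centeno2025}. A test for common
ancestors in an unknown quantum network therefore has to allow for them. In
this generality, it was shown only recently, by Centeno et al.\
\cite{Centeno2026a,Centeno2026b}, that perfect or nearly perfect agreement of
$n$ parties on an unbiased bit requires an ancestor common to all of them.

In this paper, we decide how far \eqref{eq:mono} extends to such networks.

\subsection{Results}

After introducing the framework, we state the main result,
Thm.~\ref{thm:main}, in Sec.~\ref{sec:description}. It gives the optimal
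constant in \eqref{eq:mono} in terms of $n$, $m$, and the number $q$ of
quantum edges that a node may have to hidden ancestors of $V_j$.

Sec.~\ref{sec:inequalities} contains two extensions of the theorem of
\cite{Chaves2014}. The first proves a weighted form of \eqref{eq:mono} for
$q\leq1$ and all $m$. The second applies to every quantum network. It gives
the analogue of \eqref{eq:mono} for variances, an exponentiated form of
\eqref{eq:mono}, and \eqref{eq:mono} itself for an unbiased bit $V_j$. All
constants are optimal.

Sec.~\ref{sec:violation} shows that the hypothesis $q\leq1$ cannot be relaxed
to $q\leq2$. With ancestors that influence only three variables each, any
number of variables can each contain almost all the information about $V_j$.
We treat four variables in the main text and the general case in the
Supplemental Material.

Finally, Sec.~\ref{sec:applications} draws the consequences for inference. In
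an unknown quantum network, a ratio $\sum_{i\neq j}I(V_i:V_j)/H(V_j)$ close to
its maximum certifies that every three variables have a common ancestor. It
does not certify that any four do.

\section{The information-theoretic description of quantum Bayesian networks}
\label{sec:description}

\subsection{Quantum Bayesian networks}

A \emph{quantum Bayesian network} \cite{Henson2014,Chaves2015} is a finite
DAG in which every edge carries a finite-dimensional system. Each edge is
declared \emph{classical} or \emph{quantum}, and a classical edge carries a
message from a finite alphabet. Each \emph{hidden} node applies a quantum
channel from its incoming to its outgoing systems. In particular, the
parentless nodes prepare independent states. Each \emph{observed} node
measures its incoming systems and returns one of finitely many values. As in
the common ancestor models of \cite{Chaves2014}, observed nodes have no
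children. Hidden nodes may be connected to each other arbitrarily.

We label the observed variables $V_0,V_1,\dots,V_N$, so that $n=N+1$, and let
$V_0$ play the role of $V_j$ in \eqref{eq:mono}. We write
$[N]=\{1,\dots,N\}$, and $A_i$ for the set of hidden ancestors of $V_i$. A
set of nodes is \emph{ancestral} if it contains the parents of each of its
members. Since channels preserve the trace, the joint state of the outputs of
an ancestral set can be computed by running the nodes of that set alone.

\subsection{Entropies}

Logarithms are to base $2$. The symbol $H$ denotes the von Neumann entropy,
which is the Shannon entropy on classical systems, and
$I(X:Y)=H(X)+H(Y)-H(XY)$. We use three standard facts \cite{Nielsen2000}:
\begin{enumerate}
\item Entropy is sub-modular, $H(XY)+H(YZ)\geq H(XYZ)+H(Y)$ \cite{Lieb1973}.
\item A channel acting on $Y$ cannot increase $I(X:Y)$ (data processing).
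\item If $X$ is classical, then $I(X:Y)\leq H(X)$.
\end{enumerate}

\subsection{Common ancestor scenarios}

We say that a network is of \emph{type} $(n,m,q)$ if it has $n$ observed
variables and every hidden node
\begin{itemize}
\item is an ancestor of at most $m$ observed variables, and
\item has at most $q$ outgoing quantum edges that end in $A_0$.
\end{itemize}
Classical networks have $q=0$. So do all networks in which multipartite
entangled sources feed directly into measurements. The case $q=1$ allows the
quantum systems on their way to $V_0$ to be merged and processed along a
forest. It places no restriction on classical communication, or on quantum
processing outside $A_0$.

Let $c(n,m,q)$ be the smallest constant $c$ such that
$\sum_{i=1}^N I(V_0:V_i)\leq c\,H(V_0)$ holds in every network of type
$(n,m,q)$.

\begin{theorem}\label{thm:main}
For all $2\leq m\leq n$ and $q\geq0$,
\begin{equation}
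  c(n,m,q)=
  \begin{cases}
    m-1 & \text{if } q\leq1 \text{ or } m=2,\\
    n-1 & \text{if } q\geq2 \text{ and } m\geq3.
  \end{cases}
\end{equation}
\end{theorem}

Copying one random bit to $V_0$ and to $m-1$ other variables shows that
$c\geq m-1$, while $c\leq n-1$ is trivial. This already settles $m=n$. The
bound $c\leq m-1$ in the first case is proved in Sec.~\ref{sec:forest}. The
bound $c\geq n-1$ in the second case, for $n\geq4$, follows from
Thm.~\ref{thm:violation}.

\section{Inequalities for quantum common ancestors}
\label{sec:inequalities}

Call weights $w_1,\dots,w_N\geq0$ \emph{admissible} for a DAG if
\begin{equation}
  \sum_{i\in[N]:\ u\in A_i}w_i\leq1\qquad\text{for every }u\in A_0.
\end{equation}
In a network of type $(n,m,q)$, the weights $w_i=1/(m-1)$ are admissible.

\subsection{Conditions for monogamy}
\label{sec:forest}

\begin{theorem}\label{thm:forest}
Assume that every hidden node has at most one quantum edge into $A_0$. Then,
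for all admissible weights,
\begin{equation}\label{eq:weighted}
  \sum_{i=1}^N w_i\,I(V_0:V_i)\leq H(V_0).
\end{equation}
\end{theorem}

No other non-negative weights are valid for the given DAG, since any node
$u\in A_0$ can send a random bit to all its descendants.

The classical proofs condition on the hidden ancestors of $V_0$. A quantum
ancestor does not coexist with $V_0$, so we work with what the ancestors leave
behind. For $u\in A_0$, let $C_u$ be a copy of all classical messages sent by
$u$. Let $Q_u$ consist of the quantum systems that $u$ sends to nodes outside
$A_0\cup\{V_0\}$. For $D\subseteq A_0$, put $B_D=(C_uQ_u)_{u\in D}$. Running
the nodes in $A_0\cup\{V_0\}$ produces a joint state of $V_0$ and $B_{A_0}$.

The set $D_i=A_0\cap A_i$ is ancestral. The variable $V_i$ is obtained by
running the nodes in $(A_i\setminus A_0)\cup\{V_i\}$, and everything that
these nodes receive from $A_0$ is contained in $B_{D_i}$. Hence, in any
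network,
\begin{equation}\label{eq:dp}
  I(V_0:V_i)\leq I(V_0:B_{D_i}).
\end{equation}

\begin{lemma}\label{lem:modular}
In the setting of Thm.~\ref{thm:forest}, any two ancestral sets
$D,D'\subseteq A_0$ satisfy
\begin{equation}
  H(B_D)+H(B_{D'})=H(B_{D\cup D'})+H(B_{D\cap D'}).
\end{equation}
\end{lemma}

\begin{proof}
Given its classical inputs, a node $u\in A_0$ applies a quantum instrument
with outcome $C_u$. Let $T(u)$ consist of $u$ and all nodes from which $u$ can
be reached along quantum edges. No quantum edge enters $T(u)$ from outside.
Fix values $c$ of all classical messages, compose the corresponding
instrument elements of the nodes in $T(u)$, and trace out all outputs except
$(Q_v)_{v\in T(u)}$. This gives a positive operator $\sigma_u(c)$, which
depends only on the messages received or sent by nodes of $T(u)$.

Let $D^*$ be the set of nodes of $D$ that have no quantum edge into $D$. From
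any node of $D$ there starts a unique maximal path of quantum edges in $A_0$.
Once this path leaves $D$, it cannot return, because $D$ is ancestral. Thus
$D$ is the disjoint union of the sets $T(u)$, $u\in D^*$, and no quantum edge
joins two of these sets. The state of $B_D$ is therefore
\begin{equation*}
  \sum_{c_D}\ket{c_D}\bra{c_D}\otimes\bigotimes_{u\in D^*}\sigma_u(c).
\end{equation*}
Its entropy is $\sum_{u\in D^*}h(u)$, where
\begin{equation*}
  h(u)=\E\Big[-\log\tr\sigma_u(C)+H\big(\sigma_u(C)/\tr\sigma_u(C)\big)\Big].
\end{equation*}
The expectation is over the classical messages of the network, so $h(u)$ does
not depend on $D$. Every node of $D\setminus D^*$ has exactly one quantum edge
into $D$. Consequently,
\begin{equation*}
  H(B_D)=\sum_{u\in D}\Big(h(u)-\sum_{v:\ v\to u\text{ is quantum}}h(v)\Big).
\end{equation*}
The summand depends only on $u$, which proves the claim.
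\end{proof}

With the lemma in hand, we can use the chain rule argument familiar from
Shearer's inequality, as in \cite{Madiman2010,Steudel2015}.

\begin{proof}[Proof of Theorem~\ref{thm:forest}.]
Put $\varphi(D)=I(V_0:B_D)$. By Lemma~\ref{lem:modular} and sub-modularity of
$D\mapsto H(V_0B_D)$, ancestral sets satisfy
\begin{equation}\label{eq:super}
  \varphi(D)+\varphi(D')\leq\varphi(D\cup D')+\varphi(D\cap D').
\end{equation}
List $A_0$ as $u_1,u_2,\dots$, with parents before children, and let
$E_l=\{u_1,\dots,u_l\}$. The increments
$\delta_l=\varphi(E_l)-\varphi(E_{l-1})$ are non-negative, and their sum is
$\varphi(A_0)\leq H(V_0)$. If $u_l\in D_i$, then \eqref{eq:super}, applied to
$D_i\cap E_l$ and $E_{l-1}$, gives
\begin{equation*}
  \varphi(D_i\cap E_l)-\varphi(D_i\cap E_{l-1})\leq\delta_l.
\end{equation*}
If $u_l\notin D_i$, the left-hand side vanishes. Summing over $l$ and using
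\eqref{eq:dp}, we obtain
\begin{equation*}
  \sum_i w_iI(V_0:V_i)\leq\sum_l\delta_l\sum_{i:\,u_l\in D_i}w_i\leq H(V_0).
  \qedhere
\end{equation*}
\end{proof}

The case $m=2$ of Thm.~\ref{thm:main} is essentially the result of
\cite{Chaves2015}, and we include the argument for completeness. The
ancestral sets $D_1,\dots,D_N$ are now pairwise disjoint. No edge joins two
of them, so the systems $B_{D_i}$ are in a product state, whatever the value
of $q$. By \eqref{eq:dp} and sub-modularity,
\begin{equation}\label{eq:m2}
  \sum_iI(V_0:V_i)\leq\sum_iI(V_0:B_{D_i})
  \leq I(V_0:B_{D_1}\cdots B_{D_N})\leq H(V_0).
\end{equation}

\subsection{Monogamy in arbitrary networks}
\label{sec:arbitrary}

We now drop all assumptions on the quantum edges.

\begin{theorem}\label{thm:universal}
In every quantum Bayesian network, for all admissible weights and all real
functions $f$,
\begin{equation}\label{eq:variance}
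  \sum_{i=1}^Nw_i\Var\big(\E[f(V_0)\,|\,V_i]\big)\leq\Var f(V_0).
\end{equation}
If $V_0$ takes $d$ values, then
\begin{equation}\label{eq:exponential}
  \sum_{i=1}^Nw_i\big(2^{I(V_0:V_i)}-1\big)\leq d-1.
\end{equation}
If $V_0$ is an unbiased bit, then \eqref{eq:weighted}, and hence
\eqref{eq:mono} with $j=0$, holds.
\end{theorem}

For $w_i=1/(m-1)$, all three bounds are attained by copying a uniformly
distributed $V_0$ to $m-1$ other variables. The proof adapts the
Hoeffding--Efron--Stein decomposition \cite{Efron1981}. Related
decompositions underlie the variance drop lemma of \cite{Madiman2007} and the
covariance tests of \cite{Kela2020,Aberg2020}.

\begin{proof}
Dilate the operation at each node $u$, hidden or observed, to a unitary that
acts on its incoming systems and on a fresh ancilla $\mathcal H_u$ in the
state $\ket0$. The network becomes a unitary $W$ applied to
$\ket\Omega=\bigotimes_u\ket0$, followed by a readout of the outcome
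registers. For a real function $g$, the operator $W^\dagger g(V_i)W$ acts only
on the ancillas of $A_i\cup\{V_i\}$. Indeed, these nodes can be run first, and
the unitaries of all other nodes then cancel.

For each set $S$ of nodes, define
\begin{equation*}
  \Pi_S=\bigotimes_{u\in S}\big(1-\ket0\bra0\big)\otimes
        \bigotimes_{u\notin S}\ket0\bra0 .
\end{equation*}
These orthogonal projectors sum to the identity. We may assume $\E f(V_0)=0$.
Let $g_i(V_i)=\E[f(V_0)|V_i]$, and put
\begin{equation*}
  \xi=W^\dagger f(V_0)W\ket\Omega,\qquad
  \xi_i=W^\dagger g_i(V_i)W\ket\Omega .
\end{equation*}
Then $\|\xi\|^2=\Var f(V_0)$ and
$\langle\xi,\xi_i\rangle=\|\xi_i\|^2=\Var g_i(V_i)$. Moreover, $\Pi_S\xi=0$
unless $\emptyset\neq S\subseteq A_0\cup\{V_0\}$, and $\Pi_S\xi_i=0$ unless
$S\subseteq A_i\cup\{V_i\}$. With
$P_i=\sum_{\emptyset\neq S\subseteq A_0\cap A_i}\Pi_S$, it follows that
$\|\xi_i\|^2=\langle P_i\xi,\xi_i\rangle$, and so $\|\xi_i\|\leq\|P_i\xi\|$.
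Admissibility implies $\sum_iw_iP_i\leq1$. This proves \eqref{eq:variance}.

Next, let $f_1,\dots,f_{d-1}$ be an orthonormal basis of the centered
functions of $V_0$, where we discard values of probability zero. By
Parseval's identity and Jensen's inequality,
\begin{equation*}
  \sum_{a=1}^{d-1}\Var\big(\E[f_a(V_0)|V_i]\big)
  =\E\,\frac{p(V_0,V_i)}{p(V_0)p(V_i)}-1\geq2^{I(V_0:V_i)}-1 .
\end{equation*}
Summing \eqref{eq:variance} over the basis gives \eqref{eq:exponential}.

Finally, let $V_0$ be uniform on $\{\pm1\}$, and put $X_i=\E[V_0|V_i]$. The
power series of the binary entropy gives
\begin{equation*}
  I(V_0:V_i)=\frac1{\ln2}\sum_{l\geq1}\frac{\E X_i^{2l}}{2l(2l-1)}
  \leq\E X_i^2,
\end{equation*}
since $|X_i|\leq1$ and $\sum_l1/(2l(2l-1))=\ln2$. Now apply
\eqref{eq:variance}, noting that $\Var V_0=H(V_0)=1$.
\end{proof}

\section{Violating monogamy with tripartite ancestors}
\label{sec:violation}

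Let $\mathcal G_n$ be the following DAG, all of whose edges are quantum. It
has a source $U_{ijl}$ for every three-element subset of $\{0,\dots,N\}$, and
an intermediate node $U_{ij}$ for every two-element subset. The children of
$U_{ijl}$ are $U_{ij}$, $U_{il}$ and $U_{jl}$. The children of $U_{ij}$ are
$V_i$ and $V_j$. A hidden node is an ancestor of $V_i$ exactly if $i$ occurs
in its label, so $\mathcal G_n$ is of type $(n,3,2)$. The graph $\mathcal G_4$
is the circuit studied in \cite{Centeno2026a}.

\begin{theorem}\label{thm:violation}
For every $n\geq4$ and $\epsilon>0$, there is a quantum Bayesian network on
$\mathcal G_n$ with binary observed variables such that $H(V_0)>0$ and
\begin{equation}
  I(V_0:V_i)\geq(1-\epsilon)H(V_0)\qquad\text{for all }i\in[N].
\end{equation}
\end{theorem}

We give the proof for $n=4$ here, and the general proof in the Supplemental
Material. In view of Thm.~\ref{thm:universal}, the bit $V_0$ has to be biased.
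We will make $V_0=1$ a rare event that almost forces each of the rare events
$V_i=1$.

\begin{lemma}\label{lem:rare}
Let $k,\ell\geq1$, and let the distribution of two bits $V_0,V$ depend on a
parameter $t>0$. Assume that, as $t\to0$,
\begin{equation*}
  \Pr[V_0=1]=\Theta(t^{2k}),\qquad\Pr[V=1]=O(t^{2\ell}),\qquad
  \liminf\Pr[V=1|V_0=1]\geq\beta .
\end{equation*}
Then $\liminf_{t\to0}I(V_0:V)/H(V_0)\geq\beta\ell/k$.
\end{lemma}

\begin{proof}
Denote the three probabilities by $p$, $p'$ and $\beta_t$. The mutual
information is the average, over $v_0$, of the relative entropy between the
law of $V$ given $V_0=v_0$ and the law of $V$. Keeping only the term $v_0=1$
gives $I(V_0:V)\geq p\,(\beta_t\log(1/p')-1)$. On the other hand,
$H(V_0)\leq p\log(\mathrm e/p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:violation} for $n=4$.]
Fix an integer $k\geq2$ and a number $\eta>0$. Put $\lambda_0=1$, and
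$\lambda_s=\eta$ for $s\neq0$. Let $c,s$ range over $\{0,\dots,k-1\}$, and
consider the staircase
\begin{equation*}
  \Sigma=\{(c,s):\ c+s=k-1\text{ or }c+s=k\}.
\end{equation*}
The sources prepare the normalized versions of the following vectors, where a
subscript on a ket names the node that receives the system:
\begin{align*}
  \ket{\psi_{012}}&=\sum_ct^c\,\ket c_{01}\ket c_{02}, &
  \ket{\psi_{013}}&=\sum_{(c,s)\in\Sigma}\lambda_s^{-1}(-t)^{k-c-s}\,
     \ket c_{01}\ket s_{13}\ket{c,s}_{03},\\
  \ket{\psi_{123}}&=\sum_st^s\,\ket s_{13}\ket s_{23}, &
  \ket{\psi_{023}}&=\sum_{(c,s)\in\Sigma}\lambda_s^{-1}\,
     \ket c_{02}\ket s_{23}\ket{c,s}_{03}.
\end{align*}
All four norms have finite positive limits as $t\to0$.

The node $U_{12}$ is idle. Each of the other five intermediate nodes receives
two systems. It tests them by measuring the projector onto the span of one
vector, namely
\begin{equation*}
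  \sum_c\ket c\ket c\ \text{ at }U_{01},U_{02},\qquad
  \sum_{(c,s)\in\Sigma}\ket{c,s}\ket{c,s}\ \text{ at }U_{03},\qquad
  \sum_s\lambda_s\ket s\ket s\ \text{ at }U_{13},U_{23}.
\end{equation*}
It reports the result to its two children. We set $V_i=1$ if all tests
reported to $V_i$ succeed, and $V_i=0$ otherwise.

Let $\ket{\phi_i}$ be the vector that remains when the three sources in $A_i$
are contracted with the test vectors of the parents of $V_i$. Then
$\Pr[V_i=1]=\Theta(\|\phi_i\|^2)$, with constants that depend on $k$ and
$\eta$. Explicitly,
\begin{align*}
  \ket{\phi_0}&=\sum_\Sigma\lambda_s^{-2}(-1)^{k-c-s}\,t^{k-s}\,
      \ket s_{13}\ket s_{23}=-t^k\ket0\ket0,\\
  \ket{\phi_1}&=\sum_\Sigma(-1)^{k-c-s}\,t^k\,
      \ket c_{02}\ket s_{23}\ket{c,s}_{03},\\
  \ket{\phi_2}&=\sum_\Sigma t^{c+s}\,\ket c_{01}\ket s_{13}\ket{c,s}_{03},\\
  \ket{\phi_3}&=\sum_\Sigma(-1)^{k-c-s}\,t^{k-c}\,
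      \ket c_{01}\ket c_{02}=-t^k\ket0\ket0 .
\end{align*}
In the first line, each $s\geq1$ occurs with $c=k-1-s$ and with $c=k-s$, and
these two terms cancel. The value $s=0$ occurs only with $c=k-1$. The last
line follows in the same way, with $c$ and $s$ exchanged. Hence
$\Pr[V_0=1]=\Theta(t^{2k})$, and $\Pr[V_i=1]=O(t^{2(k-1)})$ for $i=1,2,3$.

Given $V_0=1$, the tests at $U_{01},U_{02},U_{03}$ have succeeded. The
remaining systems are then in the state
$\ket0_{13}\ket0_{23}\otimes\ket{\psi_{123}}$, up to normalization. Therefore
\begin{equation*}
  \Pr[V_1=V_2=V_3=1\,|\,V_0=1]
  =\frac1{\big(1+(k-1)\eta^2\big)^2\sum_st^{2s}} .
\end{equation*}
Apply Lemma~\ref{lem:rare} with $\ell=k-1$. The theorem follows by choosing
first $k$ large, then $\eta$ small, and finally $t$ small.
\end{proof}

The smallest case already violates \eqref{eq:mono}. For $k=2$, all systems are
qubits or qutrits, and the vectors $\phi_1,\phi_2,\phi_3$ have orders
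$t^2,t,t^2$. By Lemma~\ref{lem:rare}, the ratio $\sum_iI(V_0:V_i)/H(V_0)$ can
be made larger than any number below $5/2$, whereas the classical bound is
$2$. The intermediate nodes perform only entanglement swapping and classical
communication.

\section{Applications}
\label{sec:applications}

\subsection{Inference of common ancestors}

Classically, \eqref{eq:mono} shows that all $n$ variables have a common
ancestor whenever
\begin{equation}\label{eq:test}
  \sum_{i=1}^NI(V_0:V_i)>(n-2)H(V_0).
\end{equation}
By Thm.~\ref{thm:forest}, the same conclusion holds for $q\leq1$. If nothing
is known about the quantum network, the conclusion is as follows.

\begin{corollary}\label{cor:triples}
Let $n\geq4$. If \eqref{eq:test} holds in a quantum Bayesian network, then
every three observed variables have a common ancestor. There need not be four
with a common ancestor, even if $n-2$ is replaced by any constant smaller than
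$n-1$.
\end{corollary}

\begin{proof}
The second claim is Thm.~\ref{thm:violation}. For the first, recall that each
term in \eqref{eq:test} is at most $H(V_0)$. If $V_0,V_i,V_j$ have no common
ancestor, then the argument for \eqref{eq:m2} gives
$I(V_0:V_i)+I(V_0:V_j)\leq H(V_0)$, contradicting \eqref{eq:test}.

Suppose instead that $V_1,V_2,V_3$, say, have no common ancestor. Merge the
common ancestors of each pair into one source, and absorb the remaining
ancestors of each variable into its measurement. This realizes
$V=(V_1,V_2,V_3)$ in the quantum triangle network. In that network,
\begin{equation*}
  \E\prod_{i=1}^3f_i(V_i)\leq\prod_{i=1}^3\big(\E f_i(V_i)^2\big)^{1/2}
\end{equation*}
for all non-negative functions $f_i$ \cite[Thm.~2]{Renou2019}. Fix a value
$v_0$ and take $f_i(v_i)=\sqrt{p(v_i|v_0)/p(v_i)}$, so that the right-hand
side equals $1$. By Jensen's inequality,
\begin{equation*}
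  \sum_vp(v|v_0)\log\frac{p(v)\prod_if_i(v_i)}{p(v|v_0)}\leq0 .
\end{equation*}
Averaging over $v_0$ gives
$\sum_{i=1}^3I(V_0:V_i)\leq2I(V_0:V)\leq2H(V_0)$, again contradicting
\eqref{eq:test}.
\end{proof}

\subsection{Tests with unbiased bits}

Thm.~\ref{thm:universal} does certify ancestors of any number of variables.
Suppose that $n$ unbiased $\pm1$-valued variables have pairwise correlators
$v$, as for a shared bit mixed with white noise. Then \eqref{eq:variance}
gives $v^2\leq(m-1)/(n-1)$. For $n=4$, an ancestor common to all variables is
thus certified when $v>\sqrt{2/3}\approx0.816$. On the same data, Ineq.~(3) of
\cite{Centeno2026a} requires $v>\sqrt3/2\approx0.866$.

The last statement of Thm.~\ref{thm:universal} does not extend from one
unbiased bit to long strings of them. To see this, run $L$ independent copies
of the network of Thm.~\ref{thm:violation} on the same DAG, and write
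$X=V_0^L$. Divide $[0,1)$ into intervals of lengths $p(x)$. The node $V_0$
draws a uniform point from the interval of $X$, and outputs the string $V_0'$
of its first $b=\lceil LH(V_0)\rceil$ binary digits. This string is exactly
uniform. Given $X=x$, it takes at most $2^bp(x)+2$ values, so
\begin{equation*}
  H(V_0'|X)\leq\log3+\E\,\big|b+\log p(X)\big|=O(\sqrt L).
\end{equation*}
It follows that $H(V_0'|V_i^L)\leq\epsilon LH(V_0)+O(\sqrt L)$. For large $L$,
we therefore have $I(V_0':V_i^L)\geq(1-2\epsilon)H(V_0')$ for every $i\in[N]$.

\section{Conclusions}

We have determined the optimal constant in the monogamy relation of
\cite{Chaves2014} for quantum networks of every type $(n,m,q)$. The relation
tolerates multipartite entanglement, classical communication, and quantum
processing along a forest. It loses all content once a tripartite source may
reach the distinguished variable along two quantum routes. Its variance form,
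its exponentiated form, and its restriction to an unbiased bit hold in every
quantum network.

Our constructions make $H(V_0|V_i)$ small compared with $H(V_0)$, but do not do
the same for $H(V_i|V_0)$. They leave open whether the symmetric inequality
$\sum_iH(V_i)\leq mH(V_0,\dots,V_N)$ of \cite{Steudel2015} holds in all quantum
networks. We have also made no attempt to minimize the dimensions needed for
large $n$.

\begin{thebibliography}{99}

\bibitem{Chaves2014}
R.~Chaves, L.~Luft, T.~O. Maciel, D.~Gross, D.~Janzing, and B.~Sch\"olkopf.
Inferring latent structures via information inequalities.
In \emph{Proc.\ UAI}, 2014. arXiv:1407.2256.

\bibitem{Fritz2012}
T.~Fritz. Beyond Bell's theorem: correlation scenarios.
\emph{New J. Phys.} 14, 103001, 2012.

\bibitem{Steudel2015}
B.~Steudel and N.~Ay. Information-theoretic inference of common ancestors.
\emph{Entropy} 17, 2304, 2015. arXiv:1010.5720.

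\bibitem{Henson2014}
J.~Henson, R.~Lal, and M.~F. Pusey. Theory-independent limits on correlations
from generalized Bayesian networks. \emph{New J. Phys.} 16, 113043, 2014.

\bibitem{Chaves2015}
R.~Chaves, C.~Majenz, and D.~Gross. Information-theoretic implications of
quantum causal structures. \emph{Nat. Commun.} 6, 5766, 2015.

\bibitem{Renou2019}
M.-O. Renou, Y.~Wang, S.~Boreiri, S.~Beigi, N.~Gisin, and N.~Brunner. Limits
on correlations in networks for quantum and no-signaling resources.
\emph{Phys. Rev. Lett.} 123, 070403, 2019. arXiv:1901.08287.

\bibitem{Luo2021}
M.-X. Luo. Network configuration theory for all networks.
arXiv:2107.05846, 2021.

\bibitem{Kela2020}
A.~Kela, K.~von Prillwitz, J.~{\AA}berg, R.~Chaves, and D.~Gross. Semidefinite
tests for latent causal structures.
\emph{IEEE Trans. Inf. Theory} 66, 339, 2020.

\bibitem{Aberg2020}
J.~{\AA}berg, R.~Nery, C.~Duarte, and R.~Chaves. Semidefinite tests for
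quantum network topologies. \emph{Phys. Rev. Lett.} 125, 110505, 2020.

\bibitem{Wolfe2021}
E.~Wolfe, A.~Pozas-Kerstjens, M.~Grinberg, D.~Rosset, A.~Ac\'in, and
M.~Navascu\'es. Quantum inflation: a general approach to quantum causal
compatibility. \emph{Phys. Rev. X} 11, 021043, 2021.

\bibitem{Centeno2025}
D.~Centeno and E.~Wolfe. Distinguishing quantum causal scenarios with
indistinguishable classical analogs: the significance of intermediate latents.
\emph{Phys. Rev. A} 112, 042206, 2025.

\bibitem{Centeno2026a}
D.~Centeno, A.~Coquet, M.~Ciudad Ala\~n\'on, L.~Tendick, M.-O. Renou, and
E.~Wolfe. Coordination requires a common cause in quantum theory.
arXiv:2605.03120, 2026.

\bibitem{Centeno2026b}
D.~Centeno, A.~Coquet, M.~Ciudad Ala\~n\'on, L.~Tendick, M.-O. Renou, and
E.~Wolfe. A missing causal principle: coordination. arXiv:2605.03132, 2026.

\bibitem{Nielsen2000}
M.~A. Nielsen and I.~L. Chuang. \emph{Quantum Computation and Quantum
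Information}. Cambridge University Press, 2000.

\bibitem{Lieb1973}
E.~H. Lieb and M.~B. Ruskai. Proof of the strong subadditivity of
quantum-mechanical entropy. \emph{J. Math. Phys.} 14, 1938, 1973.

\bibitem{Madiman2010}
M.~Madiman and P.~Tetali. Information inequalities for joint distributions,
with interpretations and applications.
\emph{IEEE Trans. Inf. Theory} 56, 2699, 2010.

\bibitem{Efron1981}
B.~Efron and C.~Stein. The jackknife estimate of variance.
\emph{Ann. Statist.} 9, 586, 1981.

\bibitem{Madiman2007}
M.~Madiman and A.~Barron. Generalized entropy power inequalities and
monotonicity properties of information.
\emph{IEEE Trans. Inf. Theory} 53, 2317, 2007.

\bibitem{Hirt2000}
M.~Hirt and U.~Maurer. Player simulation and general adversary structures in
perfect multiparty computation. \emph{J. Cryptology} 13, 31, 2000.

\bibitem{Maurer2006}
U.~Maurer. Secure multi-party computation made simple.
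\emph{Discrete Appl. Math.} 154, 370, 2006.

\end{thebibliography}

\section{Supplemental Material}

Here we prove Thm.~\ref{thm:violation} for every $N=n-1\geq3$. As for $n=4$,
the aim is to make all the events $V_i=1$ rare by destructive interference.

We proceed as follows. Lemma~\ref{lem:interpolation} and
Corollary~\ref{cor:polynomial} provide a polynomial with the required
cancellations. Lemma~\ref{lem:shares} expresses it through amplitudes that
each involve only three parties. Lemma~\ref{lem:pointed} modifies these
amplitudes so that $V_0=1$ will leave the remaining systems in a single basis
state. Finally, we turn the amplitudes into states and measurements. Two ideas
are borrowed from secure multi-party computation: the two-out-of-three
recursion of Hirt and Maurer \cite{Hirt2000} in Lemma~\ref{lem:interpolation},
and replicated additive shares, as in \cite{Maurer2006}, in
Lemma~\ref{lem:shares}.

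Throughout, $e$ ranges over the two-element subsets of $[N]$, and $\tau$ over
the three-element subsets of $[N]$. We use variables $x=(x_e)_e$, and put
\begin{equation*}
  \Lambda_i(t)=\{x:\ x_e=t\text{ for all }e\ni i\},\qquad i\in[N],\ t\in\R .
\end{equation*}

\begin{lemma}\label{lem:interpolation}
For every $J\subseteq[N]$, there are an integer $r\geq1$ and a linear map
$\Delta:\R[z]\to\R[x]$, taking integer polynomials to integer polynomials,
such that for all $t\in\R$ and $f\in\R[z]$:
\begin{enumerate}
\item[(i)] $(\Delta f)(t,\dots,t)=f(t)$;
\item[(ii)] if $(z-t)^r$ divides $f$, then $\Delta f$ vanishes on
$\Lambda_i(t)$ for every $i\in J$.
\end{enumerate}
\end{lemma}

\begin{proof}(By induction on $|J|$.)
If $|J|\leq2$, choose $e\supseteq J$, and take $\Delta f=f(x_e)$ and $r=1$.

Otherwise, choose distinct $h_1,h_2,h_3\in J$, and let $\Delta_a$ be a map for
$J\setminus\{h_a\}$. Taking the largest of the three exponents, we may assume
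that these maps have the same $r$. Define a linear map
$\Phi:\R[z_1,z_2,z_3]\to\R[x]$ by
\begin{equation*}
  \Phi\big(f_1(z_1)f_2(z_2)f_3(z_3)\big)
  =(\Delta_1f_1)(\Delta_2f_2)(\Delta_3f_3).
\end{equation*}
Let $Rf$ be the remainder of $f(z_1)$ upon division by
\begin{equation*}
  \omega=(z_1-z_2)^{2r}(z_1-z_3)^{2r},
\end{equation*}
regarded as a monic polynomial in $z_1$. We claim that $\Delta=\Phi\circ R$
works for $J$, with exponent $4r^2$. Both maps preserve integrality. Property
(i) follows from $(\Phi P)(t,\dots,t)=P(t,t,t)$ and $\omega(t,t,t)=0$.

For (ii), let $\mathcal I_{ab}$ be the ideal generated by $(z_a-t)^r$ and
$(z_b-t)^r$. Every $i\in J$ differs from at least two of the chosen elements,
say $h_a$ and $h_b$. By the induction hypothesis, $\Phi P$ then vanishes on
$\Lambda_i(t)$ for all $P\in\mathcal I_{ab}$. It is thus enough to show that
$Rf$ lies in all three ideals whenever $(z-t)^{4r^2}$ divides $f$.

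Expanding $\big((z_1-t)-(z_b-t)\big)^{2r}$ shows that
$\omega\in\mathcal I_{12}\cap\mathcal I_{13}$. The polynomial $f(z_1)$ also
lies in both ideals, and hence so does $Rf$. For the third ideal, work with
polynomials in $z_1$ over the ring
$\R[z_2,z_3]/\big((z_2-t)^r,(z_3-t)^r\big)$. There,
\begin{equation*}
  (z_1-t)^r=(z_1-t)^r-(z_b-t)^r
\end{equation*}
is a multiple of $z_1-z_b$ for $b=2,3$. So $\omega$ divides $(z_1-t)^{4r^2}$,
and therefore $f(z_1)$. Division with remainder by a monic polynomial is
unique over any commutative ring. Hence $Rf\in\mathcal I_{23}$.
\end{proof}

From now on, $r$ is the exponent obtained for $J=[N]$. It depends only on $N$.
We fix an integer $k>r$, and put $\ell=k-r$.

\begin{corollary}\label{cor:polynomial}
There is an integer polynomial $F(x)$ with $F(t,\dots,t)=t^k$ and the
following property. For each $i\in[N]$, substituting $x_e=t$ for all $e\ni i$
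gives a polynomial in $t$ and $(x_e)_{e\not\ni i}$ that is divisible by
$t^\ell$.
\end{corollary}

\begin{proof}
Take $F=\Delta(z^k)$, and expand $z^k$ around $t$. By property (ii), on
$\Lambda_i(t)$ we have
\begin{equation*}
  F=\sum_{j=0}^{r-1}\binom kj\,t^{k-j}\,\Delta\big((z-t)^j\big).
\end{equation*}
By linearity of $\Delta$, each $\Delta((z-t)^j)$ is a polynomial in $t$ and
$x$.
\end{proof}

The next definition collects the properties that the amplitudes of the sources
need to have. We write $y=(y_1,\dots,y_N)$, keeping the variable $y_0$
separate, and $y_e,y_\tau$ for sub-tuples of $y$. The symbol $\delta$ denotes
the indicator function of the all-zero tuple.

\begin{definition}\label{def:scheme}
A \emph{scheme for $J\subseteq[N]$} consists of a finite set $Y_0$, finite
sets $Y_1,\dots,Y_N$ that each have a distinguished element $0$, signs
$g_\tau(y_\tau)\in\{\pm1\}$, and polynomials $f_e(y_0,y_e)\in\R[t]$, where
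$y_i\in Y_i$. With $G(y)=\prod_\tau g_\tau(y_\tau)$, we require the following.
\begin{enumerate}
\item[(a)] For every $i\in J$, and all values of $y_0$ and of the $y_j$ with
$j\neq i$, the polynomial
\begin{equation*}
  \sum_{y_i}G(y)\prod_{e\ni i}f_e(y_0,y_e)
\end{equation*}
is divisible by $t^\ell$.
\item[(b)] There is a probability distribution $\mu$ such that, for all $y$,
\begin{equation*}
  \sum_{y_0}G(y)\prod_ef_e(y_0,y_e)=t^k\mu(y).
\end{equation*}
\end{enumerate}
The scheme is \emph{pointed} if $\mu=\delta$.
\end{definition}

\begin{lemma}\label{lem:shares}
For every $J\subseteq[N]$, there is a scheme for $J$ in which $\mu$ is uniform
and $Y_i=\{0\}$ for $i\in[N]\setminus J$.
\end{lemma}

\begin{proof}
Repeating monomials as necessary, write
\begin{equation*}
  F(x)=\sum_{\alpha=1}^M(-1)^{\sigma_\alpha}\prod_ex_e^{a_{\alpha e}},
  \qquad\sigma_\alpha\in\F_2 .
\end{equation*}
Let $d$ be the largest exponent that occurs. For $0\leq a\leq d$, let
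$\bar a\in\F_2^d$ be the string of $a$ ones followed by $d-a$ zeros. For
$s\in\F_2^M$ and $u_e\in\F_2^d$, consider the equations
\begin{equation*}
  \sum_\alpha s_\alpha=1,\qquad
  s_\alpha s_{\alpha'}=0\quad(\alpha\neq\alpha'),\qquad
  u_e=\sum_\alpha s_\alpha\,\bar a_{\alpha e}\quad(\text{all }e).
\end{equation*}
Write them as $\pi_1=\dots=\pi_L=0$, with scalar polynomials $\pi_j(s,u)$ of
degree at most two. There is exactly one solution for each $\alpha$: the
vector $s$ is the $\alpha$-th unit vector, and $u_e=\bar a_{\alpha e}$.

Let $\mathcal W$ be the $\F_2$-vector space of all $w=(s,(u_e)_e,\nu)$ with
$\nu\in\F_2^L$. On it, define the polynomial
\begin{equation*}
  P(w)=\sum_\alpha\sigma_\alpha s_\alpha+\sum_j\nu_j\pi_j(s,u),
\end{equation*}
which has degree at most three. Then
\begin{equation}\label{eq:multipliers}
  \sum_\nu(-1)^{P(w)}=
  \begin{cases}
    2^L(-1)^{\sigma_\alpha}&\text{if $(s,u)$ is the $\alpha$-th solution},\\
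    0&\text{if $(s,u)$ is not a solution}.
  \end{cases}
\end{equation}

We now split $w$ into shares. Put $Y_0=\mathcal W$, and for $i\in J$ put
\begin{equation*}
  Y_i=\{w\in\mathcal W:\ u_e=0\text{ for all }e\not\ni i\}.
\end{equation*}
The remaining $Y_i$ are $\{0\}$. Set $w=y_0+y_1+\dots+y_N$. The component
$u_e$ of $w$ depends only on $y_0$ and $y_e$. Expand $P(w)$ in the coordinates
of the shares. A monomial that involves three different shares among
$y_1,\dots,y_N$ does not involve $y_0$. Every other monomial involves at most
two of $y_1,\dots,y_N$. We can therefore write
\begin{equation*}
  P(w)=\sum_\tau P_\tau(y_\tau)+\sum_eP_e(y_0,y_e).
\end{equation*}
Define $g_\tau=(-1)^{P_\tau}$ and $f_e=(-1)^{P_e}\,t^{|u_e|}$, where $|u_e|$
is the Hamming weight of the component $u_e$ of $w$.

To check (a), note that
\begin{equation*}
  G\prod_{e\ni i}f_e=\pm(-1)^{P(w)}\prod_{e\ni i}t^{|u_e|},
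\end{equation*}
where the sign $\prod_{e\not\ni i}(-1)^{P_e}$ does not depend on $y_i$. As
$y_i$ runs through $Y_i$, the vector $w$ runs through all elements of
$\mathcal W$ with prescribed components $(u_e)_{e\not\ni i}$. By
\eqref{eq:multipliers}, the sum in (a) equals
\begin{equation*}
  \pm2^L\sum_{\alpha:\ \bar a_{\alpha e}=u_e\text{ for all }e\not\ni i}
  (-1)^{\sigma_\alpha}\prod_{e\ni i}t^{a_{\alpha e}} .
\end{equation*}
If the last sum is not empty, it is the coefficient of
$\prod_{e\not\ni i}x_e^{|u_e|}$ in $F$ after the substitution $x_e=t$ for
$e\ni i$. It is divisible by $t^\ell$ by Corollary~\ref{cor:polynomial}.

As $y_0$ runs through $Y_0$, the vector $w$ runs through all of $\mathcal W$.
The sum in (b) is thus $2^LF(t,\dots,t)=2^Lt^k$ for every $y$. Multiplying one
of the $f_e$ by a suitable constant gives (b) with uniform $\mu$.
\end{proof}

\begin{lemma}\label{lem:pointed}
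For every $J\subseteq[N]$, there is a pointed scheme for $J$.
\end{lemma}

\begin{proof}(By induction on $|J|$.)
Let $(Y_i,g_\tau,f_e)$ be the scheme for $J$ from Lemma~\ref{lem:shares}. If
$J=\emptyset$, it is already pointed. Otherwise, we add terms that turn $\mu$
into $\delta$.

Let $\mu_i$ be the uniform distribution on $Y_i$, so that $\mu_i=\delta$ for
$i\notin J$. Telescoping gives
\begin{equation*}
  \delta-\mu=\sum_{h\in J}\chi_h,\qquad
  \chi_h(y)=\prod_{i<h}\mu_i(y_i)\cdot\big(\delta(y_h)-\mu_h(y_h)\big)\cdot
  \prod_{i>h}\delta(y_i).
\end{equation*}
For $h\in J$ and $b\in\prod_{i\in[N]\setminus\{h\}}Y_i$, put
\begin{equation*}
  \kappa^{h,b}(y)=G(y_h,b)\,\chi_h(y_h,b)
  \prod_{i\in[N]\setminus\{h\}}\mathbf 1[y_i=b_i].
\end{equation*}
This function can be written as $\prod_e\kappa_e^{h,b}(y_e)$, with real
factors such that $\kappa_e^{h,b}=1$ unless $h\in e$. Since $G^2=1$ and
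$\sum_{y_h}\chi_h=0$, we have
\begin{equation}\label{eq:kappa}
  \sum_{y_h}G(y)\prod_{e\ni h}\kappa_e^{h,b}(y_e)=0,\qquad
  \sum_bG(y)\,\kappa^{h,b}(y)=\chi_h(y).
\end{equation}

For each $h\in J$, the induction hypothesis provides a pointed scheme
$(Y_i^h,g_\tau^h,f_e^h)$ for $J\setminus\{h\}$, in new variables $y_0^h,y^h$.
We may assume $G^h(0)=1$, because changing the signs of one $g_\tau^h$ and one
$f_e^h$ preserves (a) and (b).

We combine these data into a new scheme. For $i\in[N]$, let
$\tilde Y_i=Y_i\times\prod_{h\in J}Y_i^h$, with the all-zero tuple as its
distinguished element, and let $\tilde g_\tau=g_\tau\prod_hg_\tau^h$. The set
$\tilde Y_0$ is the disjoint union of $Y_0$ and the set of all triples
$(h,b,y_0^h)$. Define
\begin{equation*}
  \tilde f_e=
  \begin{cases}
    f_e(y_0,y_e)\,\prod_{h\in J}\delta(y_e^h)
      &\text{if }\tilde y_0=y_0\in Y_0,\\[4pt]
    \kappa_e^{h,b}(y_e)\,f_e^h(y_0^h,y_e^h)\,
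      \prod_{h'\in J\setminus\{h\}}\delta(y_e^{h'})
      &\text{if }\tilde y_0=(h,b,y_0^h).
  \end{cases}
\end{equation*}

For fixed $\tilde y_0$, the sum in (a) is a product of a sum over $y_i$ and of
sums over the individual $y_i^{h'}$. Each factor is a polynomial in $t$, so it
suffices to find one that is divisible by $t^\ell$.
\begin{itemize}
\item If $\tilde y_0\in Y_0$, the sum over $y_i$ is divisible by $t^\ell$, by
(a) for the scheme of Lemma~\ref{lem:shares}.
\item If $\tilde y_0=(h,b,y_0^h)$ and $i\neq h$, the sum over $y_i^h$ is
divisible by $t^\ell$, because $i\in J\setminus\{h\}$.
\item If $\tilde y_0=(h,b,y_0^h)$ and $i=h$, the sum over $y_h$ vanishes, by
\eqref{eq:kappa}.
\end{itemize}
Finally, using \eqref{eq:kappa} and $G^h(0)=1$, the sum in (b) equals
\begin{equation*}
  t^k\Big(\mu(y)+\sum_{h\in J}\chi_h(y)\Big)\prod_{h\in J}\delta(y^h)
  =t^k\,\delta(y)\prod_{h\in J}\delta(y^h).
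\end{equation*}
Thus the new scheme is pointed.
\end{proof}

We can now construct the network.

\begin{proof}[Proof of Theorem~\ref{thm:violation}.]
Take a pointed scheme for $[N]$, and a number $\eta>0$. For $i\in[N]$, let
$\lambda_i(0)=1$, and $\lambda_i(y_i)=\eta$ for $y_i\neq0$. Let $\lambda_0$ be
identically $1$. Put $\gamma=\big(1+\binom{N-1}2\big)/(N-1)$. For the
three-element subsets $T$ of $\{0,\dots,N\}$, define amplitudes $a_T$ by
\begin{equation*}
  a_\tau=g_\tau(y_\tau)\prod_{i\in\tau}\lambda_i(y_i),\qquad
  a_{\{0\}\cup e}=f_e(y_0,y_e)\prod_{i\in e}\lambda_i(y_i)^{-\gamma}.
\end{equation*}

\emph{The network.} Every system has an extra basis state $\ket\bot$. For
$T=\{i,j,l\}$, the source $U_T$ prepares the normalized version of
\begin{equation*}
  \ket{\psi_T}=\mathbf 1[0\in T]\,\ket\bot\ket\bot\ket\bot
  +\sum_{y_i,y_j,y_l}a_T(y_i,y_j,y_l)\,
  \ket{y_i,y_j}_{ij}\ket{y_i,y_l}_{il}\ket{y_j,y_l}_{jl}.
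\end{equation*}
These vectors have norm at least $1$, and their norms stay bounded as $t\to0$.
The node $U_{ij}$ receives $N-1$ systems. One Kraus operator of its channel is
the partial isometry
\begin{equation*}
  K_{ij}=\sum_{y_i,y_j}\ket{y_i}\ket{y_j}\,\bra{y_i,y_j}^{\otimes(N-1)},
\end{equation*}
whose two outputs go to $V_i$ and $V_j$, respectively. The remaining Kraus
operators map the kernel of $K_{ij}$ to $\ket\bot\ket\bot$. The node $V_i$
receives $N$ systems and measures the projector onto the span of
\begin{equation*}
  \ket{\theta_i}=\sum_{y_i}\lambda_i(y_i)\,\ket{y_i}^{\otimes N}.
\end{equation*}
It outputs $1$ if the projection succeeds, and $0$ otherwise.

\emph{The marginal probabilities.} The outcome $V_i=1$ can occur only if the
Kraus operator $K_{ij}$ is applied at every parent of $V_i$. Hence
$\Pr[V_i=1]=\Theta(\|\phi_i\|^2)$, with constants independent of $t$, where
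\begin{equation*}
  \ket{\phi_i}=\bra{\theta_i}\,\bigotimes_{j\neq i}K_{ij}\,
  \bigotimes_{T\ni i}\ket{\psi_T}.
\end{equation*}
The operators $K_{ij}$ annihilate the terms $\ket\bot\ket\bot\ket\bot$. They
also force all sources with $T\supseteq\{i,j\}$ to use the same values
$y_i,y_j$. The surviving terms are therefore labelled by tuples
$(y_0,\dots,y_N)$. Each of them leaves the remaining systems in the basis
state
\begin{equation*}
  \bigotimes_{j\neq i}\ket{y_j}\otimes
  \bigotimes_{\{j,l\}\not\ni i}\ket{y_j,y_l},
\end{equation*}
which determines $(y_j)_{j\neq i}$ and does not depend on $y_i$. The
coefficient of this basis state in $\ket{\phi_i}$ is
\begin{equation}\label{eq:coefficient}
  \sum_{y_i}\lambda_i(y_i)\prod_{T\ni i}a_T .
\end{equation}

For $i\in[N]$, the total exponent of $\lambda_i(y_i)$ in
\eqref{eq:coefficient} is $1+\binom{N-1}2-(N-1)\gamma=0$. Also,
$\prod_{\tau\ni i}g_\tau$ differs from $G$ by a sign that does not depend on
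$y_i$. So \eqref{eq:coefficient} is the sum in condition (a), times a factor
independent of $t$. We conclude that
\begin{equation*}
  \Pr[V_i=1]=O(t^{2\ell}),\qquad i\in[N].
\end{equation*}
For $i=0$, condition (b) shows that \eqref{eq:coefficient} equals
$\pm t^k\delta(y)$. Thus
\begin{equation*}
  \ket{\phi_0}=\pm t^k\ket{0\cdots0},\qquad\Pr[V_0=1]=\Theta(t^{2k}).
\end{equation*}

\emph{The conditional probabilities.} Given $V_0=1$, all systems sent from
$A_0$ to nodes outside $A_0\cup\{V_0\}$ are in the all-zero state. The sources
$U_\tau$ are unaffected by the conditioning, and their states do not depend on
$t$. Hence
\begin{equation*}
  \beta(\eta)=\Pr[V_1=\dots=V_N=1\,|\,V_0=1]
\end{equation*}
does not depend on $t$ either. As $\eta\to0$, each $\ket{\psi_\tau}$ and each
$\ket{\theta_i}$, $i\in[N]$, converges to the all-zero state, up to a sign.
The operators $K_{ij}$ map the all-zero state to the all-zero state. It
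follows that $\beta(\eta)\to1$.

Lemma~\ref{lem:rare} now gives, for all $i\in[N]$,
\begin{equation*}
  \liminf_{t\to0}\frac{I(V_0:V_i)}{H(V_0)}\geq\beta(\eta)\,\frac{k-r}k .
\end{equation*}
Recall that $r$ depends only on $N$. Choosing first $k$ large, then $\eta$
small, and finally $t$ small proves Thm.~\ref{thm:violation}. This also
completes the proof of Thm.~\ref{thm:main}.
\end{proof}

\end{document}
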